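# Robust Online Convex Optimization when Outliers Cancel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization in which some rounds are outliers and regret is measured only on the other rounds. Existing bounds for adversarial losses charge for every outlier, so they are vacuous when a constant fraction of the rounds are outliers. We show that the cost is governed by how far the outlier gradients are from cancelling over intervals of time. On Euclidean domains we determine the minimax rate, up to constant factors, for every such cancellation profile. One efficient algorithm attains all these rates at once, up to a factor $\sqrt{\ln T}$ that is unavoidable when the profile is unknown. For example, $k$ outliers whose sums over intervals stay below $\Delta$ cost about $\sqrt{k\Delta}$ instead of $k$. Gradient descent cannot achieve this with any constant step size. The results rest on a fact about ordinary online learning: a deterministic learner can have $O(\sqrt T)$ regret while making only $O(\delta^{-2}\ln T)$ moves of size $\delta$, on every sequence and for every $\delta$.

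**Keywords:** online convex optimization, robustness, outliers, martingales

## 1 Introduction

Online convex optimization (OCO) assumes nothing about how the losses are generated, but it takes all feedback at face value. Van Erven, Sachs, Koolen and Kotłowski (2021) relaxed this by evaluating the learner only on an unknown set $\mathcal S\subseteq[T]$ of inlier rounds, through the *robust regret*
$$R_T(u,\mathcal S)=\sum_{t\in\mathcal S}\big(f_t(w_t)-f_t(u)\big).$$
For $k$ outliers, a domain of diameter $D$ and inlier gradients of norm at most $G$, they proved that the optimal rate is $DG(\sqrt T+k)$. They asked whether, for adversarial losses, $k$ can be replaced by another natural property of the losses.

Counting outliers treats them as if they all pushed in the same direction. Often they do not: a wrong entry is later reversed, a sensor drifts back and forth, or noise is correlated but has mean zero. With linear losses, outliers that sum to zero have no effect on a batch learner. They do hurt an online learner, because it moves between the arrival of an outlier and the arrival of its counterpart. We determine by how much.

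Let $g_t=\nabla f_t(w_t)$. Define the *cancellation profile* of the outliers, and its *size*, by
$$\omega(n)=\max_{I_1,\dots,I_n}\sum_{i=1}^n\Big\|\sum_{t\in I_i\setminus\mathcal S}g_t\Big\|,\qquad \Gamma=\sum_{j\ge0}2^{-j}\omega(4^j),$$
where the maximum is over disjoint intervals of rounds. In Section 3 we give an algorithm that knows nothing about the outliers or the scale of the gradients, and guarantees
$$R_T(u,\mathcal S)=O\Big(D\sqrt{\textstyle\sum_{t\in\mathcal S}\|g_t\|^2}+D\,\Gamma\sqrt{\ln T}\Big)\qquad\text{for all }\mathcal S\subseteq[T]\text{ simultaneously.}\tag{1}$$
We also show that $\Gamma$ is the right quantity. For every profile, the minimax robust regret is $\Theta(DG\sqrt T+D\Gamma)$. The factor $\sqrt{\ln T}$ is the price of not knowing the profile.

As an illustration, take $k$ outliers of norm at most $G$ whose sum over any interval has norm at most $\Delta G$. Our overhead is $O(DG\min\{k,\sqrt{k\Delta\ln T}\})$. Hence a linear number of adversarial outliers can be tolerated as soon as $\Delta=o(T/\ln T)$. For $k=T^{2/3}$ and $\Delta=T^{1/3}$ we obtain the rate $\sqrt{T\ln T}$, whereas gradient descent with the best constant step size suffers $T^{2/3}$. The same analysis covers corrupted gradients, including delays that the learner cannot observe and noise that is merely uncorrelated.

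Gradient descent fails because, at its usual step size, an adversary can drive it across the domain about $\sqrt T$ times. This may seem inevitable, since $O(\sqrt T)$ regret requires $\Omega(\sqrt T)$ switches. We show that almost all of the movement can be confined to small scales. Our algorithm attains $O(DG\sqrt T)$ regret with
$$\text{number of moves of size }\delta\;=\;O\big((D/\delta)^2\ln T\big)\qquad\text{for all }\delta>0,\tag{2}$$
on every sequence. Here a move may take any number of rounds, so the learner crosses the domain only $O(\ln T)$ times. Neither the logarithm nor the exponent can be improved. Without the logarithm, (2) is the jump inequality for bounded martingales. An adversarial learner can therefore be almost as steady as a Bayesian posterior mean.

**Related Work.** Zhang and Cutkosky (2025) extend the $\sqrt T+k$ rate to corrupted gradients on unbounded domains, where $k$ may also be the sum of the norms of the corruptions. They add a regularizer whose negative contribution to the regret offsets the effect of the corruptions, and we borrow this strategy. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2022) use negative terms to handle corrupted feedback for curved losses. Corrupted stochastic problems (Lykouris, Mirrokni and Paes Leme, 2018; Amir et al., 2020) are likewise analysed through the per-round sizes of the corruptions. None of these bounds improves when corruptions cancel.

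For a single fixed objective, conditions on the partial sums of the noise go back to Kushner and Clark (1978); see also Koloskova et al. (2023). Dorfman and Levy (2022) adapt to an unknown mixing time, again for a fixed objective. Our losses are adversarial and may be chosen with knowledge of all future corruptions.

Work on lazy online learning bounds the total number of switches, for which $\sqrt T$ is optimal (Altschuler and Talwar, 2018; Sherman and Koren, 2021). The recent preprint *A Few Experts Suffice* (2026) bounds the number of distinct experts used against an oblivious adversary. It also works by accumulating an advantage over a baseline, but using few experts does not limit how often the learner moves between them.

The jump inequality for martingales originates with Lépingle (1976) and Pisier and Xu (1988). Our algorithm is inspired by proofs of such inequalities through trading strategies (Vovk, 2011; Acciaio et al., 2013). In the Euclidean case its auxiliary points are play operators from the theory of hysteresis (Krasnosel'skii and Pokrovskii, 1989). Lemma 3 is a discrete form of the integration argument of Young (1936), in the style of Łochowski (2018).

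**Outline.** Section 2 fixes notation. Section 3 proves (1) and (2), works out examples, and gives matching lower bounds. Section 4 shows that martingales determine the cost of an arbitrary class of corruptions. Section 5 lists open questions. The appendix contains the proofs of the examples and of two auxiliary lower bounds.

## 2 Setting and Notation

The horizon $T\ge2$ is known, and $\mathcal W\subset\mathbb R^d$ is compact and convex. In round $t$ the learner predicts $w_t\in\mathcal W$ and observes a subgradient $g_t$ of a convex loss $f_t$ at $w_t$.

We fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and a differentiable regularizer whose Bregman divergence satisfies
$$\tfrac12\|u-w\|^2\le B(u,w)\le\tfrac12D^2\qquad\text{for all }u,w\in\mathcal W.$$
In the Euclidean case, $B(u,w)=\frac12\|u-w\|_2^2$ and $D$ is the diameter. For $d$ experts with the $\ell_1$-norm, the usual squared $\ell_q$-norm regularizer gives $D=O(\sqrt{\ln d})$. The mirror descent step $w'=\mathrm{MD}(w,v)=\arg\min_{z\in\mathcal W}\{\langle z,v\rangle+B(z,w)\}$ satisfies the standard inequalities
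$$\langle w-u,v\rangle\le B(u,w)-B(u,w')+\tfrac12\|v\|_*^2\quad\text{for all }u\in\mathcal W,\qquad\|w'-w\|\le\|v\|_*.\tag{3}$$

For a *corruption sequence* $c=(c_1,\dots,c_T)$, which the learner never sees, let
$$\widetilde R_T(u,c)=\sum_{t=1}^T\langle w_t-u,\,g_t-c_t\rangle.$$
This bounds the regret on any hidden convex losses with subgradients $g_t-c_t$ at $w_t$. Outliers are the special case $c^{\mathcal S}_t=g_t\mathbf 1\{t\notin\mathcal S\}$, for which $R_T(u,\mathcal S)\le\widetilde R_T(u,c^{\mathcal S})$.

The profile $\omega_c(n)$ is the maximum of $\sum_{i=1}^n\|\sum_{t\in I_i}c_t\|_*$ over disjoint, possibly empty, intervals $I_i\subseteq[T]$. It is a norm in $c$, it is nondecreasing in $n$, and it equals $\sum_t\|c_t\|_*$ for $n\ge T$. Dropping the interval with the smallest contribution shows that $\omega_c(n)/n$ is nonincreasing. For a nondecreasing function $\omega$ and an integer $L\ge1$, put
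$$\Gamma_L(\omega)=\sum_{j\ge0}2^{-j}\omega(4^jL),\qquad\Gamma_L(c)=\Gamma_L(\omega_c).$$
Shifting the summation index gives
$$\Gamma_L\le\Gamma_{L'}\le2\sqrt{L'/L}\;\Gamma_L\qquad\text{for }L'\ge L.\tag{4}$$
Furthermore,
$$\Gamma_L(c)\le L\,\Gamma_1(c),\qquad\Gamma_L(c)\le2\sum_t\|c_t\|_*,\qquad\Big(\sum_t\|c_t\|_*^2\Big)^{1/2}\le\sqrt3\,\Gamma_1(c).\tag{5}$$
The first two are immediate. For the third, the $n$-th largest of the norms $\|c_t\|_*$ is at most $\omega_c(n)/n$. Those ranked $4^j$ to $4^{j+1}-1$ therefore have $\ell_2$-norm at most $\sqrt3\,2^{-j}\omega_c(4^j)$.

## 3 Robustness to Cancelling Outliers

### 3.1 Upper Bounds

Our algorithm does not try to identify outliers. It runs mirror descent while tied to $J$ anchors by leashes of geometrically decreasing lengths. A slack leash does nothing. A stretched leash drags its anchor along and pulls the learner back, with a strength that grows with the anchor's *capital*.

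> **Algorithm 1: LEASH**
>
> **Input:** initial capitals $m_{1,1},\dots,m_{J,1}\ge0$, where $J=\lceil\log_4T\rceil$.
>
> **Initialize:** any $w_1\in\mathcal W$, anchors $a_{j,1}=w_1$, and lengths $r_j=2^{-j}D$.
>
> **For** $t=1,\dots,T$:
>
> 1. Predict $w_t$, observe $g_t$, and set $\beta_t=D\big(\sum_{s\le t}\|g_s\|_*^2\big)^{1/2}$.
> 2. For $j=1,\dots,J$:
>    - Compute the stretch $\lambda_{j,t}=\max\{\|w_t-a_{j,t}\|-r_j,0\}$ and the strength $\kappa_{j,t}=m_{j,t}+\beta_t/J$.
>    - Choose a pull $p_{j,t}$ with $\|p_{j,t}\|_*=\lambda_{j,t}$ and $\langle w_t-a_{j,t},p_{j,t}\rangle=\lambda_{j,t}\|w_t-a_{j,t}\|$.
>    - Set $a_{j,t+1}=\mathrm{MD}(a_{j,t},-p_{j,t})$ and $m_{j,t+1}=m_{j,t}+\kappa_{j,t}r_j\lambda_{j,t}/(2D^2)$.
> 3. With $K_t=\beta_t+\sum_j\kappa_{j,t}$ and the convention $0/0=0$, set
> $$w_{t+1}=\mathrm{MD}\Big(w_t,\;\frac{D^2g_t+\sum_j\kappa_{j,t}p_{j,t}}{K_t}\Big).$$

**Theorem 1.** *Run LEASH with all initial capitals zero, and let $L=\lceil9\ln T\rceil$. Then, for every sequence of losses, every $\mathcal S\subseteq[T]$ and every $u\in\mathcal W$,*
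$$R_T(u,\mathcal S)\le\widetilde R_T(u,c^{\mathcal S})\le\tfrac72D\sqrt{\sum_{t\in\mathcal S}\|g_t\|_*^2}+17D\,\Gamma_L(c^{\mathcal S}).$$

By (4), this implies (1).

The proof views each pull as a fictitious linear loss on which the learner is certain to do *badly*. The anchor runs mirror descent on the negated pull, so it suffers almost as much from the pull as any fixed $u$ does. The learner is a further distance $r_j$ out, and suffers more. Since the learner has small regret on the real and fictitious losses together, it must gain on the real losses whenever an anchor moves.

The anchor adds half of this gain to its capital, which therefore grows exponentially in the distance travelled. The total gain cannot exceed the range of the losses, so this distance is logarithmic. The anchors then approximate the learner at every scale by short paths, and along a short path the outliers cancel.

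Replacing $\|\cdot\|$ by $\|\cdot\|/D$ and $B$ by $B/D^2$ leaves the iterates unchanged. We therefore **assume $D=1$ in the lemmas and proofs of this subsection**. We set $\kappa_{j,T+1}=m_{j,T+1}+\beta_T/J$, and note that $J\le2^{J-1}<\sqrt T$.

**Lemma 2.** *For all $u\in\mathcal W$,*
$$\sum_{t=1}^T\langle w_t-u,g_t\rangle+\sum_jm_{j,T+1}\le\tfrac52\beta_T+2\sum_jm_{j,1}.\tag{6}$$
*Fix $s\in[T]$ and let $\Lambda_j=r_j\sum_{t=s}^T\lambda_{j,t}$. If $\kappa_{j,s}>0$, then*
$$\Lambda_j\le\tfrac94\ln(\kappa_{j,T+1}/\kappa_{j,s}).\tag{7}$$
*Finally, there are points $z_{j,s},\dots,z_{j,T}$ with*
$$\|w_t-z_{j,t}\|\le r_j,\qquad\ell_j:=\sum_{t=s}^{T-1}\|z_{j,t+1}-z_{j,t}\|\le3\Lambda_j/r_j.\tag{8}$$

*Proof.* Let $v_t=g_t+\sum_j\kappa_{j,t}p_{j,t}$. By the triangle inequality and Cauchy–Schwarz,
$$\frac{\|v_t\|_*^2}{K_t}\le\frac{\|g_t\|_*^2}{\beta_t}+\sum_j\kappa_{j,t}\lambda_{j,t}^2.$$
Apply (3) to the learner's step, multiply by $K_t$, and sum over $t$. Since $K_t$ is nondecreasing and $0\le B\le\frac12$, the divergence terms add up to at most $K_T/2$. Also $\sum_t\|g_t\|_*^2/\beta_t=\sum_t(\beta_t^2-\beta_{t-1}^2)/\beta_t\le2\beta_T$. Hence
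$$\sum_t\langle w_t-u,v_t\rangle\le\tfrac12K_T+\beta_T+\tfrac12\sum_{t,j}\kappa_{j,t}\lambda_{j,t}^2.\tag{9}$$

The pull satisfies $\langle w_t-a_{j,t},p_{j,t}\rangle=r_j\lambda_{j,t}+\lambda_{j,t}^2$. Combining this with (3) for the anchor's step gives
$$\langle w_t-u,p_{j,t}\rangle\ge r_j\lambda_{j,t}+\tfrac12\lambda_{j,t}^2-\big(B(u,a_{j,t})-B(u,a_{j,t+1})\big).$$
Multiply by the nondecreasing weights $\kappa_{j,t}$ and sum over $t$:
$$\sum_t\kappa_{j,t}\langle w_t-u,p_{j,t}\rangle\ge2(m_{j,T+1}-m_{j,1})+\tfrac12\sum_t\kappa_{j,t}\lambda_{j,t}^2-\tfrac12\kappa_{j,T}.$$
When we subtract these $J$ inequalities from (9), the quadratic terms cancel, leaving
$$\sum_t\langle w_t-u,g_t\rangle+2\sum_j(m_{j,T+1}-m_{j,1})\le\tfrac32\beta_T+\sum_j\kappa_{j,T}\le\tfrac52\beta_T+\sum_jm_{j,T+1}.$$
This is (6).

For (7), let $x_t=r_j\lambda_{j,t}/2$, so that $x_t\le r_j(1-r_j)/2\le\frac18$. Then $\kappa_{j,t+1}\ge\kappa_{j,t}(1+x_t)\ge\kappa_{j,t}e^{8x_t/9}$. Multiplying over $t\ge s$ gives the claim.

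For (8), let $z_{j,t}$ be the point on the segment from $a_{j,t}$ to $w_t$ at distance $\lambda_{j,t}$ from $a_{j,t}$. It lies within $r_j$ of $w_t$. By (3), the anchor moves by at most $\lambda_{j,t}$ in round $t$. Therefore $\|z_{j,t+1}-z_{j,t}\|\le2\lambda_{j,t}+\lambda_{j,t+1}$. ∎

**Lemma 3.** *With $s$ and $\Lambda_j$ as in Lemma 2, for all $c$, all $u\in\mathcal W$ and all integers $L\ge1$,*
$$\sum_{t=s}^T\langle u-w_t,c_t\rangle\le\sum_{j=1}^J2^{-j}\omega_c(4^jL)\Big(4+\frac{6\Lambda_j}L\Big).$$

*Proof.* We first show that any path $x_s,\dots,x_T$ with $\|x_t\|\le r$ and length at most $\ell$ satisfies
$$\Big|\sum_{t=s}^T\langle x_t,c_t\rangle\Big|\le\omega_c(n)\Big(r+\frac\ell n\Big)\qquad\text{for all integers }n\ge1.\tag{10}$$
Scan the rounds in order, and close the current block as soon as the sum of $c_t$ over it has norm greater than $\omega_c(n)/n$. By the definition of $\omega_c(n)$, this happens at most $n-1$ times, so there are at most $n$ blocks in total. On a block $[a,b]$, with $C_t=\sum_{i=a}^tc_i$, summation by parts gives
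$$\sum_{t=a}^b\langle x_t,c_t\rangle=\langle x_b,C_b\rangle-\sum_{t=a}^{b-1}\langle x_{t+1}-x_t,C_t\rangle.$$
The norms $\|C_b\|_*$ add up to at most $\omega_c(n)$ over the blocks, and $\|C_t\|_*\le\omega_c(n)/n$ for $t<b$. This proves (10).

Now set $z_{0,t}=u$, $\ell_0=0$ and $n_j=4^jL$, and write
$$w_t-u=\sum_{j=1}^J(z_{j,t}-z_{j-1,t})+(w_t-z_{J,t}).$$
The $j$-th difference has norm at most $3r_j$ and length at most $\ell_j+\ell_{j-1}$. We apply (10) to it with $n=n_j$. Since $n_J\ge T$, the remainder contributes at most $r_J\sum_t\|c_t\|_*=r_J\omega_c(n_J)$. Because $\omega_c(n)/n$ is nonincreasing, the total is at most $\sum_{j=1}^J\omega_c(n_j)(4r_j+2\ell_j/n_j)$. Substituting (8) completes the proof. ∎

*Proof of Theorem 1.* Write $c=c^{\mathcal S}$. We may assume $\beta_T>0$. Let $s$ be the first round with $\beta_s\ge\beta_T/\sqrt T$. By Cauchy–Schwarz, the earlier rounds satisfy
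$$\sum_{t<s}\langle u-w_t,c_t\rangle\le\sum_{t<s}\|g_t\|_*\le\beta_T.$$
Similarly $\sum_t\langle w_t-u,g_t\rangle\ge-\sqrt T\beta_T$, so (6) yields $\kappa_{j,T+1}\le(\sqrt T+\frac72)\beta_T$. On the other hand, $\kappa_{j,s}\ge\beta_s/J\ge\beta_T/T$. The ratio of the two is at most $T^4$, so (7) gives $\Lambda_j\le L$.

Adding (6), the bound for the early rounds, and Lemma 3, we obtain
$$\widetilde R_T(u,c)\le\tfrac72\beta_T+10\,\Gamma_L(c).$$
Finally, (5) gives $\beta_T\le(\sum_{t\in\mathcal S}\|g_t\|_*^2)^{1/2}+\sqrt3\,\Gamma_1(c)$. ∎

Each round of LEASH takes $J+1$ mirror descent steps. In the Euclidean case an anchor moves along the segment towards $w_t$, so it needs no projection. A round then costs one projection plus $O(d\ln T)$ operations.

When the scale of the gradients is known, positive initial capitals give further guarantees. Let $N_\delta$ be the number of *moves of size $\delta$*. This is the largest $n$ for which there are rounds $s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n$ with $\|w_{t_i}-w_{s_i}\|\ge\delta$ for all $i$.

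**Theorem 4 (Few Moves).** *Suppose $\|g_t\|_*\le G$ for all $t$, and let $m_{j,1}=DG\sqrt T/J$. Then LEASH has regret at most $\frac92DG\sqrt T$, and*
$$N_\delta\le432\,(D/\delta)^2\ln T\qquad\text{for all }\delta>0.$$

*Proof.* The regret bound follows from (6). The linearized regret is at least $-GT$, so (6) also gives $\kappa_{j,T+1}\le G(T+\frac{11}2\sqrt T)\le GT^4$. Since $\kappa_{j,1}\ge G$, Lemma 2 with $s=1$ gives $\ell_j\le27\ln T/r_j$.

We may assume $\delta\le1$. Choose $j$ with $\delta/8<2^{-j}\le\delta/4$. If $j\le J$, each move of size $\delta$ displaces $z_{j,t}$ by at least $\delta/2$. Hence $N_\delta\le2\ell_j/\delta\le432\ln T/\delta^2$. If $j>J$, then $\delta\le4/\sqrt T$, and $N_\delta\le T\le16/\delta^2$. ∎

**Theorem 5 (Corrupted Gradients).** *The following bounds hold for all $u\in\mathcal W$ and all $c$ such that $\|g_t-c_t\|_*\le G$ for every $t$.*

*(a) Known profile. If $\omega_c\le\omega$ and $m_{j,1}=12D\,2^{-j}\omega(4^j)$, then*
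$$\widetilde R_T(u,c)\le\tfrac52DG\sqrt T+21D\,\Gamma_1(\omega).$$

*(b) Unknown profile. If $m_{j,1}=\rho/J$ for some $\rho\ge DG\sqrt T$, then*
$$\widetilde R_T(u,c)\le\tfrac92\rho+22D\,\Gamma_L(c)$$
*for every integer $L\ge\ln(e+16JD\,\Gamma_1(c)/\rho)$, and also for $L=\lceil9\ln T\rceil$.*

*Proof.* We take $s=1$. By (5), $\beta_T\le G\sqrt T+\sqrt3\,\Gamma_1(c)$.

(a) The update of the capitals gives $m_{j,T+1}\ge m_{j,1}(1+\Lambda_j/2)$. So (6) becomes
$$\sum_t\langle w_t-u,g_t\rangle\le\tfrac52\beta_T+\sum_{j=1}^J2^{-j}\omega(4^j)(12-6\Lambda_j).$$
Adding Lemma 3 with $L=1$ cancels every $\Lambda_j$ and leaves at most $\frac52\beta_T+16\Gamma_1(\omega)$.

(b) For $c=0$ the claim follows from (6). Otherwise let $m=\max_jm_{j,T+1}$ and $x=14\Gamma_1(c)$. Then
$$\frac{\kappa_{j,T+1}}{\kappa_{j,1}}\le\frac{Jm+\beta_T}\rho\le\frac{Jx+\beta_T}\rho\Big(1+\frac mx\Big)\le e^{L+m/x},$$
so $\Lambda_j\le\frac94(L+m/x)$. Lemma 3 and $\Gamma_L(c)\le L\Gamma_1(c)$ now give
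$$\sum_t\langle u-w_t,c_t\rangle\le\tfrac{35}2\Gamma_L(c)+m.$$
By (6), $\sum_t\langle w_t-u,g_t\rangle\le\frac52\beta_T+2\rho-m$. Adding the two inequalities proves the bound.

If $\Gamma_1(c)\le GT$, then $L=\lceil9\ln T\rceil$ satisfies the condition on $L$. Otherwise the claimed bound exceeds the trivial bound $GT$. ∎

#### 3.1.1 Examples

The corollaries below are proved in Appendix A. Call the outliers *$(k,\Delta)$-balanced* if their gradients have total norm at most $kG$ and their sum over any interval has norm at most $\Delta G$. Define their *$p$-variation* $V_p$ as the maximum of $(\sum_i\|\sum_{t\in I_i\setminus\mathcal S}g_t\|_*^p)^{1/p}$ over partitions of $[T]$ into intervals. Thus $V_1$ is the total norm of the outliers, and $V_p$ is nonincreasing in $p$.

**Corollary 6 (Balanced Outliers and Variation).** *The overhead $17D\Gamma_L(c^{\mathcal S})$ in Theorem 1 satisfies all of the following bounds:*

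- *$O(DG\min\{k,\sqrt{k\Delta\ln T}\})$ if the outliers are $(k,\Delta)$-balanced;*
- *$O\big(DV_p(\ln T)^{1-1/p}/(2-p)\big)$ for $1\le p<2$;*
- *$O(DV_2\ln^{3/2}T)$.*

A single enormous outlier makes $\Gamma_L$ large. Such outliers can be removed by the Top-$k_0$ filter of van Erven et al. (2021), which discards a gradient if its norm exceeds twice the $(k_0+1)$-th largest norm seen so far. Write $G(\mathcal S)=\max_{t\in\mathcal S}\|g_t\|_*$.

**Corollary 7 (Unbounded Outliers).** *Run LEASH as in Theorem 1, replacing the gradients discarded by the filter with zero. For all $\mathcal S\subseteq\mathcal S'\subseteq[T]$ with $T-|\mathcal S'|\le k_0$,*
$$R_T(u,\mathcal S)\le\tfrac72D\sqrt{\sum_{t\in\mathcal S}\|g_t\|_*^2}+17D\,\Gamma_L(c)+138DG(\mathcal S')(k_0+1),$$
*where $c_t=g_t\mathbf 1\{t\in\mathcal S'\setminus\mathcal S\}$.*

Taking $\mathcal S'=\mathcal S$ recovers their bound for general convex losses, up to constants.

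The next two examples use Theorem 5(b) with $\rho=DG\sqrt T$, where $G$ bounds the norms of the true gradients.

**Corollary 8 (Dependent Noise).** *Suppose the corruptions are random, with $\mathbb E\|\sum_{t\in I}c_t\|_*^2\le\sigma^2|I|^{2\alpha}$ for all intervals $I$. Neither $\sigma$ nor $\alpha$ is known, and the true losses may depend on the entire noise sequence. Then*
$$\mathbb E\max_u\widetilde R_T(u,c)\le\tfrac92DG\sqrt T+\begin{cases}O(D\sigma\sqrt T\ln^{5/2}T)&\text{if }\alpha=\frac12,\\ O_\alpha(D\sigma T^\alpha\sqrt{\ln T})&\text{if }\frac12<\alpha\le1.\end{cases}$$

In the Euclidean case, $\alpha=\frac12$ covers uncorrelated noise and noise with summable covariances. The usual assumption that gradients are unbiased given the past can thus be dropped at a logarithmic cost.

**Corollary 9 (Unobservable Delays).** *Suppose each true gradient is split into nonnegative fractions that arrive with delays between $0$ and $\tau$, where $\tau\ge1$ is unknown. The learner sees only the sum of what arrives in each round. Then its regret on the true losses is $O(DG\sqrt{\tau T\ln T})$.*

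This is a gradient version of the anonymous feedback of Cesa-Bianchi, Gentile and Mansour (2018). The rate $\sqrt{\tau T}$ is optimal even for a known fixed delay (Weinberger and Ordentlich, 2002).

### 3.2 Lower Bounds

We take $\mathcal W=[-1,1]$ and linear losses with $|g_t|\le1$. By rescaling and using gradients parallel to a diameter, the bounds for general learners carry over to every Euclidean domain and every $G$.

Call $\omega:[0,\infty)\to[0,GT/2]$ *admissible* if it is concave, nondecreasing, zero at $0$, and constant on $[T,\infty)$. This loses only constant factors. Indeed, every profile satisfies $\omega_c(m)\le\omega_c(n)(1+m/n)$, so it is within a factor $2$ of its least concave majorant.

**Theorem 10 (Lower Bound for Every Profile).** *Let $\omega$ be admissible and let $1\le L\le T/6$ be an integer. Consider a possibly randomized learner whose worst-case expected regret without outliers is $\rho$. Then there are linear losses, a set $\mathcal S$ with $\omega_{c^{\mathcal S}}\le\omega$, and $u\in\mathcal W$ such that*
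$$\mathbb E\,R_T(u,\mathcal S)\ge\frac{\Gamma_L(\omega)}{2000}-\frac{(2^L-2)\rho}4.$$

The construction builds on the hidden sign in the lower bound of van Erven et al. (2021). Outliers come in pairs that cancel exactly, and the first member of a pair arrives before the learner can know the sign. Nesting such pairs at all scales makes their costs add up. Repeating the construction in $L$ phases with doubling signal strength forces the learner to pay $L$ times.

*Proof.* **Decomposing the profile.** Let $n_j=4^jL$, and let $H$ be the largest integer with $n_H\le T/6$. Let $\bar\omega\le\omega$ interpolate $\omega$ linearly at $0,n_0,\dots,n_H$ and stay constant afterwards. By concavity, there are $b_j\ge0$ with
$$\bar\omega(n)=\sum_{j=0}^H2b_j\min\{n,n_j\}.$$
Since $n_H>T/24$, we have $\omega(n_i)\le\omega(T)\le24\,\omega(n_H)$ for $i>H$. Also $\sum_{i\ge0}2^{-i}\min\{4^i,4^j\}\le3\cdot2^j$. Therefore
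$$\Gamma_L(\omega)\le24\,\Gamma_L(\bar\omega)\le144L\sum_j2^jb_j.\tag{11}$$

**The losses.** There are $L$ independent phases, and phase $i$ has signal strength $\epsilon_i=2^{i-L}$. Each phase is a depth-first traversal of a complete $4$-ary tree of depth $H$. The leaves carry independent standard normal variables, and $\sigma_v$ is the sign of their sum over the subtree of node $v$.

For a node $v$ at depth $j$ with $b_j>0$, put $q=\lceil b_j\rceil$ and $\gamma=b_j/q$. Independently of everything else, draw uniform signs $\xi_{v,1},\dots,\xi_{v,q}$ and signs $\zeta_{v,1},\dots,\zeta_{v,q}$ with mean $\epsilon_i$.

- On entering $v$, play $q$ rounds with gradients $\gamma\xi_{v,h}$, for $h=1,\dots,q$.
- On leaving $v$, play $q$ rounds with gradients $\gamma\sigma_v\zeta_{v,h}\mathbf 1\{\xi_{v,h}=-\sigma_v\}$.

The two rounds with index $(v,h)$ are outliers exactly when $\xi_{v,h}=-\sigma_v$ and $\zeta_{v,h}=1$. In that case their gradients cancel.

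Over all phases there are $n_j$ nodes at depth $j$. The construction therefore uses at most
$$\sum_j2n_j(b_j+1)\le\omega(n_H)+\tfrac83n_H\le T$$
rounds, and we pad it with zero gradients. The outliers at depth $j$ have total norm at most $2b_jn_j$, and their running sum stays in $[-b_j,b_j]$. Their profile is thus at most $2b_j\min\{n,n_j\}$. Summing over $j$ gives $\omega_{c^{\mathcal S}}\le\bar\omega\le\omega$.

**The learner's loss.** Consider an entering round $t$ with index $(v,h)$. All nodes that have already been left have subtrees disjoint from that of $v$. So $w_t$ is independent of $(\sigma_v,\xi_{v,h},\zeta_{v,h})$. Flipping the signs of both $\sigma_v$ and $\xi_{v,h}$ shows that
$$\mathbb E[w_tg_t]=\mathbb E[w_tg_t\mathbf 1\{t\in\mathcal S\}]=0.$$

In a leaving round $t$ of phase $i$, the sign $\zeta_{v,h}$ is independent of $(w_t,\sigma_v,\xi_{v,h})$. With $y_t=-\mathbb E[\gamma\sigma_vw_t\mathbf 1\{\xi_{v,h}=-\sigma_v\}]$, this gives
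$$\mathbb E[w_tg_t]=-\epsilon_iy_t,\qquad\mathbb E[w_tg_t\mathbf 1\{t\in\mathcal S\}]=\frac{1-\epsilon_i}2\,y_t.$$
So a gain on the observed losses is a loss on the inliers. Let $Y_i$ be the sum of $y_t$ over phase $i$. Then $P_i=\sum_{l\le i}\epsilon_lY_l$ is the learner's expected observed gain in the first $i$ phases.

**The comparator's loss.** Let $u_i=-\sigma_o$, where $o$ is the root of phase $i$. The Gaussian sums at $o$ and at a node $v$ of depth $j$ have correlation $2^{-j}$, so $\mathbb E[\sigma_o\sigma_v]=\frac2\pi\arcsin2^{-j}$. Earlier phases and entering rounds contribute nothing to the expected loss of $u_i$. Its expected loss over the first $i$ phases is therefore $-\epsilon_iA$, where
$$A=\frac1\pi\sum_j4^jb_j\arcsin2^{-j}\ge\frac1\pi\sum_j2^jb_j.$$

**Conclusion.** The learner has expected regret at most $\rho$ on the sequence in which all gradients after phase $i$ are replaced by zero. Hence $P_i\ge\epsilon_iA-\rho$ for every $i$.

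The outliers sum to zero, so $u_L$ has expected loss $-A$ on the inliers. Using the identity $\frac{1-\epsilon_l}{2\epsilon_l}=\sum_{i=l}^{L-1}\frac1{4\epsilon_i}$, we obtain
$$\mathbb E\,R_T(u_L,\mathcal S)=A+\sum_{l=1}^L\frac{1-\epsilon_l}2Y_l=A+\sum_{i=1}^{L-1}\frac{P_i}{4\epsilon_i}\ge\frac{LA}4-\frac{(2^L-2)\rho}4.$$
By (11), $LA/4\ge\Gamma_L(\omega)/(576\pi)\ge\Gamma_L(\omega)/2000$. Some realization of the adversary's randomness attains at least this average. ∎

**Corollary 11 (Minimax Rate and Price of Adaptivity).** *Let $\mathcal W$ be Euclidean, $T\ge6$, and $\omega$ admissible. Consider all problems with $\|g_t\|_2\le G$ and $\omega_{c^{\mathcal S}}\le\omega$.*

*(a) The minimax robust regret is $\Theta(DG\sqrt T+D\Gamma_1(\omega))$, with universal constants.*

*(b) A learner with worst-case regret $\rho$ without outliers has worst-case robust regret $\Omega(\rho+D\Gamma_L(\omega))$, where $L=\lceil\ln(e+D\Gamma_1(\omega)/\rho)\rceil$.*

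*Proof.* The upper bound in (a) is Theorem 5(a). For the lower bounds, reduce to $\mathcal W=[-1,1]$ and $G=1$. The class includes $\mathcal S=[T]$, and random signs show that $\rho\ge\sqrt{T/2}$. Theorem 10 with $L=1$ then completes (a).

For (b), let $L'\ge1$ be the largest integer with $(2^{L'}-2)\rho\le\Gamma_1(\omega)/1000$. Since $\Gamma_1(\omega)\le T$ and $\rho\ge\sqrt{T/2}$, we have $L'\le T/6$. Theorem 10 gives robust regret at least $\Gamma_{L'}(\omega)/4000$. By maximality of $L'$ we have $L=O(L')$, so (4) finishes the proof. ∎

Consequently, among learners with regret $O(DG\sqrt T)$, Theorem 1 is optimal up to constants for all profiles with $\Gamma_1(\omega)\ge GT^{1/2+\epsilon}$, for any fixed $\epsilon>0$. Theorem 5(b) matches the entire trade-off up to $O(\sqrt{\ln\ln T})$, and up to constants whenever $D\Gamma_1(\omega)\ge\rho\ln T$.

For $(k,\Delta)$-balanced outliers with $1\le\Delta\le k\le T/2$, we take $\omega(n)=G\min\{k,n\Delta\}$ and obtain the minimax rate $\Theta(DG(\sqrt T+\sqrt{k\Delta}))$. These outliers have $V_p\le Gk^{1/p}\Delta^{1-1/p}$. For $p>2$ this can be polynomially smaller than $G\sqrt{k\Delta}$, so Corollary 6 cannot be extended beyond $p=2$.

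Two further bounds are proved in Appendix B. The first shows that standard algorithms cannot be tuned to the optimal rate.

**Proposition 12 (Standard Algorithms).** *Let $k,\Delta$ be positive integers with $2\Delta\le k\le T/4$. Suppose $w_t=\phi(\sum_{s<t}g_s)$ for a fixed function $\phi$, as in follow-the-regularized-leader with a fixed regularizer. Then the worst-case robust regret for $(k,\Delta)$-balanced outliers is at least $\min\{k/4,\sqrt{\Delta T/32}\}$. The same holds for projected gradient descent started at $0$ with any constant step size $\eta\le\frac12$.*

**Proposition 13 (Moves Are Necessary).** *A deterministic learner with regret $O(\sqrt T)$ has $N_1=\Omega(\ln T)$ on some sequence. If it guarantees $N_\delta\le F\delta^{-q}$ for all $\delta>0$, where $q\in(1,2)$ is fixed, then $F=\Omega(T^{1-q/2})$.*

## 4 Robustness for General Corruption Classes

We now explain why a martingale inequality appears in (2). Fix any domain and norm. Let $\mathcal C$ be any set of corruption sequences with $\|c_t\|_*\le G$ that contains zero. Let $\mathcal V(\mathcal C)$ be the minimax value of $\widetilde R_T(u,c)$ for deterministic learners, over all gradients with $\|g_t\|_*\le G$, all $c\in\mathcal C$ and all $u\in\mathcal W$. Then $\mathcal V_0=\mathcal V(\{0\})$ is the ordinary minimax regret. Define
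$$\mathcal M(\mathcal C)=\sup_M\;\mathbb E\sup_{c\in\mathcal C}\sum_{t=1}^T\langle M_{T+1}-M_t,c_t\rangle,$$
where $M_1,\dots,M_{T+1}$ ranges over $\mathcal W$-valued martingales on finite probability spaces.

**Theorem 14.** $\;\max\{\mathcal V_0,\mathcal M(\mathcal C)\}\le\mathcal V(\mathcal C)\le2\mathcal V_0+\mathcal M(\mathcal C)$.

The upper bound uses minimax duality, as in Abernethy et al. (2009) and Bubeck et al. (2015). Unlike Section 3, it does not provide an efficient algorithm.

*Proof.* Clearly $\mathcal V(\mathcal C)\ge\mathcal V_0$. Take a martingale $M$ with filtration $(\mathcal F_t)$, and any random $c\in\mathcal C$ on the same space. Let $g_t=\mathbb E[c_t\mid\mathcal F_t]$ and $u=M_{T+1}$. The variables $w_t$, $M_t$ and $g_t$ are $\mathcal F_t$-measurable, so
$$\mathbb E\langle w_t-u,g_t-c_t\rangle=\mathbb E\langle M_t-u,g_t-c_t\rangle=\mathbb E\langle u-M_t,c_t\rangle.$$
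Summing over $t$ and optimizing over $c$ and $M$ gives $\mathcal V(\mathcal C)\ge\mathcal M(\mathcal C)$.

For the upper bound, a learner assigns a point of $\mathcal W$ to each history. The learners form a convex set that is compact in the product topology. For each triple $(g,c,u)$, the payoff is continuous and affine in the learner. By compactness it suffices to consider finitely many triples. By the minimax theorem it then suffices to bound the expected payoff under a known distribution on these triples.

Play $w_t=M_t=\mathbb E[u\mid g_1,\dots,g_{t-1}]$, and put $M_{T+1}=u$. Then $\mathbb E\sum_t\langle u-w_t,c_t\rangle\le\mathcal M(\mathcal C)$.

It remains to bound the regret on the observed gradients. The vectors $h_t=\frac12(g_t-\mathbb E[g_t\mid g_1,\dots,g_{t-1}])$ are martingale differences of norm at most $G$. Every learner has expected loss zero on them, so $-\mathbb E\sum_t\langle u,h_t\rangle\le\mathcal V_0$. Hence
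$$\mathbb E\sum_t\langle M_t-u,g_t\rangle=-2\,\mathbb E\sum_t\langle u,h_t\rangle\le2\mathcal V_0.\qquad∎$$

## 5 Conclusion and Future Work

For adversarial losses, the number of outliers can be replaced by their cancellation profile. On Euclidean domains, the size of this profile determines the minimax robust regret up to constants. The algorithm that achieves this pays for its own stability out of negative regret.

Several questions remain. Our bounds on the price of adaptivity differ by up to $\sqrt{\ln\ln T}$ when the cost of the outliers is close to the ordinary regret. For non-Euclidean norms, the lower bound scales with the diameter rather than with $D$, which leaves a gap of order $\sqrt{\ln d}$ for experts. We have also not addressed the second question of van Erven et al. (2021), about outliers defined by empirical quantiles of non-i.i.d. gradients.

## Appendix A. Proofs for Examples from Section 3

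*Proof of Corollary 6.* Balanced outliers have profile at most $G\min\{k,n\Delta\}$. Summing two geometric series gives
$$\Gamma_L\le G\sum_{j\ge0}\min\{2^{-j}k,\,2^jL\Delta\}\le G\min\{2k,\,4\sqrt{k\Delta L}\}.\tag{12}$$
By Hölder's inequality, the profile is also at most $\min\{n,T\}^{1-1/p}V_p$. For $p<2$ this gives $\Gamma_L\le L^{1-1/p}V_p/(1-2^{1-2/p})$. For $p=2$, each term with $j\le J$ is at most $\sqrt L\,V_2$, and the remaining terms add up to at most $V_2$. ∎

*Proof of Corollary 7.* Let $G'=G(\mathcal S')$. The proof of Theorem 1 of van Erven et al. (2021) establishes two facts. Every gradient that passes the filter has norm at most $2G'$. The discarded gradients in $\mathcal S'$ have total norm at most $2(k_0+1)G'$.

Let $c'_t=g_t$ if round $t$ passes the filter and $t\notin\mathcal S$, and let $c'_t=0$ otherwise. The two facts give $\sum_t\|c'_t-c_t\|_*\le4(k_0+1)G'$. By (5) and the triangle inequality, $\Gamma_L(c')\le\Gamma_L(c)+8(k_0+1)G'$. Now apply Theorem 1 to the gradients that LEASH receives. The discarded inliers add at most $2(k_0+1)DG'$. ∎

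*Proof of Corollary 8.* We use the dyadic argument of Rademacher and Menshov. For $2^l\le T$, let $U_l^2$ be the sum of $\|\sum_{t\in I}c_t\|_*^2$ over the dyadic intervals $I\subseteq[T]$ of length $2^l$. Then $\mathbb E\,U_l\le\sigma\sqrt T\,2^{l(\alpha-1/2)}$.

Every interval is a disjoint union of dyadic intervals, with at most two of each length. By Cauchy–Schwarz,
$$\omega_c(n)\le\sum_lU_l\sqrt{\min\{2n,T/2^l\}},\qquad\text{and so}\qquad\Gamma_1(c)=O\Big(\sum_lU_l\ln(eT/2^l)\Big).$$
Thus $\mathbb E\,\Gamma_1(c)$ is $O(\sigma\sqrt T\ln^2T)$ for $\alpha=\frac12$, and $O_\alpha(\sigma T^\alpha)$ for $\alpha>\frac12$. Theorem 5(b) holds for every realization. Applying it with $L=\lceil9\ln T\rceil$ and using (4) completes the proof. ∎

*Proof of Corollary 9.* Let $c_t$ be the observed gradient minus the true gradient in round $t$. Then $\sum_t\|c_t\|_*\le2GT$. Each prefix sum of $c$ is minus the undelivered part of the last $\tau$ true gradients, so its norm is at most $\tau G$. Hence $\omega_c(n)\le G\min\{2T,2\tau n\}$. The claim follows from Theorem 5(b) and (12). ∎

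## Appendix B. Proofs of Propositions 12 and 13

*Proof of Proposition 12.* Let $R$ be the worst-case robust regret. We may assume $R\le T/16$, since otherwise $R\ge k/4$.

Let $x\ge0$ be the least integer with $\phi(x)\le-\frac12$, and let $y\ge0$ be the least integer with $\phi(-y)\ge\frac12$. Playing $\min\{x,T\}$ gradients $+1$ followed by zeros causes regret at least $\min\{x,T\}/2$. Hence $x$ is finite and $x\le2R$. Likewise $y\le2R$.

Starting from gradient sum zero, repeat the following cycle:

1. Play $x$ inliers $+1$.
2. Play $\Delta$ pairs, each an inlier $-1$ followed by an outlier $+1$.
3. Play $x+y$ inliers $-1$.
4. Play $\Delta$ pairs, each an inlier $+1$ followed by an outlier $-1$.
5. Play $y$ inliers $+1$.

The inlier gradients in a cycle sum to zero. The learner's losses in steps 1, 3 and 5 telescope to $\phi(-y)-\phi(x)>0$. It loses at least $\frac12$ on each inlier in steps 2 and 4. So each cycle adds at least $\Delta$ to the robust regret.

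A cycle uses $2\Delta$ outliers and at most $4\Delta+8R\le T$ rounds. The running sum of the outliers stays in $[0,\Delta]$. Therefore
$$R\ge\Delta\min\Big\{\Big\lfloor\frac k{2\Delta}\Big\rfloor,\Big\lfloor\frac T{4\Delta+8R}\Big\rfloor\Big\}\ge\min\Big\{\frac k4,\frac{\Delta T}{8\Delta+16R}\Big\}.$$
If the second term is the smaller one, then $16R^2\ge\Delta T-8\Delta R\ge\Delta T/2$.

For gradient descent with $\eta\le\frac12$, the projection is never active on these sequences. The same argument then applies with $\phi(z)=-\eta z$. ∎

*Proof of Proposition 13.* Let the integer $\rho=\Theta(\sqrt T)$ bound the regret. Use phases $i=1,2,\dots$ of length $10^i\rho$, with constant gradient $(-1)^i$ in phase $i$. In every phase the learner must come within $\frac13$ of the endpoint that is optimal for that phase. Otherwise, continuing with zeros after phase $i$ would give regret at least $10^i\rho(\frac13-\frac29)>\rho$. There are $\Omega(\ln T)$ phases, which proves the first claim.

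For the second claim, use $n=\lfloor T/b\rfloor$ blocks of length $b$. In each block the gradient is constant and equal to an independent uniform sign. For a large enough constant $b$ and all large $T$, the best comparator gains at least $b\sqrt{n/2}\ge2\rho$ in expectation. The learner must therefore gain at least $\rho$ in expectation.

The learner's first prediction in a block is independent of that block's sign. Its expected gain is thus at most $b$ times the expected sum of its oscillations within the blocks. At most $\min\{n,N_\delta\}$ blocks have oscillation $\delta$ or more, so
$$\rho\le b\int_0^\infty\min\{n,F\delta^{-q}\}\,d\delta=O\big(F^{1/q}T^{1-1/q}\big).$$
Rearranging gives $F=\Omega(T^{1-q/2})$. ∎
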